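\documentclass[a4paper]{article}
\usepackage[a4paper]{geometry}
\usepackage{natbib}
\usepackage{amssymb, amsmath}
\usepackage{bbm}

\newcommand{\R}{{\mathbb R}}
\newcommand{\E}{{\mathbb E}}
\renewcommand{\P}{{\mathbb P}}
\newcommand{\Var}{{\rm Var}}
\newcommand{\Cov}{{\rm Cov}}
\newcommand{\sign}{{\rm sign}}
\newcommand{\pf}{\noindent{\bf Proof:} }
\newcommand{\epf}{\hfill$\Box$\medskip}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\numberwithin{equation}{section}

\begin{document}
\title{The price of searching over the level of relevant difference\\ in the extended Mann-Kendall test}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The extended Mann-Kendall test of Nikolakopoulos, Cator and Janssen counts two observations as tied when they differ by at most $d$. We determine how much it can cost to search over $d$. For $n$ iid observations from any continuous distribution, the largest absolute value of the standardized statistic lies between $\sqrt{2\log\log\log n}$ and $\sqrt{2\log\log n}$, up to terms that tend to zero in probability. Both bounds are sharp. The uniform distribution attains the upper one, and we construct a fixed bounded density that attains the lower one. The normal distribution gives $\sqrt{\log\log n}$. For a family of local monotone trends indexed by $d$, we show that these three sequences are also the detection boundaries when $d$ is unknown, so that against these trends no other test avoids the cost.
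\end{abstract}

\section{Introduction}

\subsection{Trend analysis and the level of relevant difference}
\citet{ncj} analyse five years of platelet donation figures from nineteen European countries, using a version of the test of \citet{mann} in which small differences are ignored. Two values count as tied if they differ by at most a \textit{level of relevant difference} $d$. The conclusion depends on this level: the reported $p$-value is $0.024$ for $d=0$, $0.0075$ for $d=0.2$ and $0.07$ for $d=0.4$. The authors show that a well chosen $d$ can increase power, and they advise settling its value before the analysis.

An obvious way to improve on their procedure is to drop this requirement, by computing the statistic for every $d$ and using the most extreme value. We study how far such an improvement can go.

\subsection{The extended Mann-Kendall test}
Let $X_1,\ldots,X_n$ be observed at times $1,\ldots,n$. The null hypothesis $H_0$ states that they are iid, with distribution function $F$. For $d\geq0$ put
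\[ S(d)=\sum_{i<j}\sign(X_j-X_i)\mathbbm{1}_{\{|X_j-X_i|>d\}},\]
\[ u_i(d)=\#\{j:X_j<X_i-d\},\qquad v_i(d)=\#\{j:X_j>X_i+d\}.\]
We call $a(d)=u(d)-v(d)\in\R^n$ the vector of \textit{scores}. We write $A(d)=\|a(d)\|^2$ for its squared Euclidean norm and $m(d)=\sum_iu_i(d)$ for the number of untied pairs. \citet{ncj} show that under $H_0$
\begin{equation}\label{eq:var}
\Var(S(d))=\tfrac13n(n-1)(n-2)(\alpha_++\alpha_--2\beta)+n(n-1)\gamma,
\end{equation}
where $\gamma=\P(X_1>X_2+d)$, $\beta=\P(X_2+d<X_1<X_3-d)$ and
\[\alpha_+=\P(X_1>\max(X_2,X_3)+d),\qquad \alpha_-=\P(X_1<\min(X_2,X_3)-d).\]
They also show that $(A(d)+m(d))/3$ is an unbiased estimator of \eqref{eq:var}. Their test statistic is
\[ T(d)=\frac{S(d)}{\sqrt{(A(d)+m(d))/3}},\]
which we set to zero if $m(d)=0$. As a safeguard for the normal approximation they recommend an effective sample size ($ESS$) of at least 10. Here $ESS=2\gamma n$ is $n$ times the expected proportion of untied pairs.

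\subsection{Maximally selected statistics}
The effect of maximizing a standardized statistic over a cutpoint is well understood. \citet{darling} proved that the maximum of standardized partial sums is of size $\sqrt{2\log\log n}$, and \citet{jaeschke} obtained the analogue for the empirical process. \citet{miller} and \citet{lausen} treat maximally selected chi-square and rank statistics. An iterated logarithm also appears as an unavoidable cost of adaptation in nonparametric testing \citep{spokoiny}. Thresholds on pairwise differences are used in clinical trials \citep{buyse}, and \citet{li} obtain a Gaussian process limit for the resulting two-sample statistics when the thresholds vary over prespecified compact intervals.

A search over cutpoints uses only the ranks of the data, so its cost is the same for all continuous distributions. A search over $d$ uses the ranks of the \textit{distances} between observations, and these depend on $F$. We are not aware of earlier results on the maximum of $T(d)$ over all $d$.

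\subsection{Introducing the search over $d$}
Define
\[ M_n=\max_{d\geq0}|T(d)|.\]
We prove that under $H_0$, for every continuous $F$,
\begin{equation}\label{eq:main}
\sqrt{2\log\log\log n}-o_p(1)\ \leq\ M_n\ \leq\ \sqrt{2\log\log n}+o_p(1).
\end{equation}
The lower bound holds for both signs of $T(d)$, and it uses only levels with $ESS\geq n^{3/4}$. Thus at any fixed significance level, with probability tending to one, the same trendless data show a significant increase for one $d$ and a significant decrease for another.

Neither side of \eqref{eq:main} can be improved, even by an additive constant. We have $M_n-t_n\to0$ in probability in each of the following cases.
\begin{center}
\begin{tabular}{ll}
\hline
Distribution $F$ & $t_n$\\
\hline
Uniform & $\sqrt{2\log\log n}$\rule{0pt}{2.6ex}\\
Normal & $\sqrt{\log\log n}$\\
The density \eqref{eq:fstar} & $\sqrt{2\log\log\log n}$\\
\hline
\end{tabular}
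\end{center}
In these three cases $t_n$ is also, up to bounded terms, the signal strength that any test needs against the local trends of Section \ref{sec:alt} when $d$ is unknown.

Section \ref{sec:prop} establishes \eqref{eq:main} and the general results on power. Section \ref{sec:ex} treats the three distributions, and Section \ref{sec:disc} discusses consequences and limitations.

\section{Properties of $T$ as a function of $d$}\label{sec:prop}

We abbreviate $\ell=\log n$, $\ell_2=\log\ell$ and $\ell_3=\log\ell_2$. The letters $c$ and $C$ denote positive constants that may change from line to line, and asymptotic inequalities are claimed for large $n$.

\subsection{Properties of the scores}
For $m(d)\geq1$ we call $b(d)=a(d)/\|a(d)\|$ the \textit{direction} at level $d$. The first lemma shows that it is well defined and controls how fast it can turn.

\begin{lem}\label{lem:scores}
For any data and any $d$ with $m=m(d)\geq1$,
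\begin{equation}\label{eq:A}
\tfrac12(\|u\|^2+\|v\|^2)\leq A\leq\|u\|^2+\|v\|^2\qquad\mbox{and}\qquad A\geq\tfrac16m^{3/2}.
\end{equation}
If $d<d'$ and $m(d')\geq1$, then $A(d')\leq A(d)$ and
\begin{equation}\label{eq:turn}
\|b(d)-b(d')\|^2\leq\log A(d)-\log A(d').
\end{equation}
\end{lem}
\pf The inner product $\langle u,v\rangle\geq0$ counts the triples $(i,j,k)$ with $X_i<X_j-d$ and $X_j<X_k-d$. The number $\|u\|^2$ counts the triples in which both $X_i$ and $X_j$ are below $X_k-d$. Each triple of the first kind gives two of the second, namely $(i,j,k)$ and $(j,i,k)$. Hence $\|u\|^2\geq2\langle u,v\rangle$, and likewise $\|v\|^2\geq2\langle u,v\rangle$. This proves the first part of \eqref{eq:A}.

Now relabel the data in increasing order, and let $E_d$ be the set of untied pairs $(i,j)$ with $i<j$. For fixed $j$ the index $i$ runs through $1,\ldots,u_j$, and for fixed $i$ the number $n+1-j$ runs through $1,\ldots,v_i$. At most $m/2$ pairs have both $i$ and $n+1-j$ at most $\sqrt{m/2}$. Therefore
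\[2A\geq\|u\|^2+\|v\|^2\geq\sum_{(i,j)\in E_d}\big(i+(n+1-j)\big)\geq(m/2)^{3/2},\]
which gives the second part.

With this labelling $a_i(d')$ is nondecreasing in $i$, so
\[\langle a(d)-a(d'),a(d')\rangle=\sum_{(i,j)\in E_d\setminus E_{d'}}\big(a_j(d')-a_i(d')\big)\geq0.\]
Thus $1\geq\langle b(d),b(d')\rangle\geq x$, where $x=\sqrt{A(d')/A(d)}$. Inequality \eqref{eq:turn} follows from $2(1-x)\leq-2\log x$.\epf

Let $\mathcal N(\varepsilon)$ be the least number of balls of radius $\varepsilon$ needed to cover all directions. It depends on the data only through the order statistics. Call a set of levels \textit{short} if $\log A$ varies by at most 1 on it. By \eqref{eq:turn}, the directions of a short set are covered by $2\varepsilon^{-2}$ balls of radius $\varepsilon\leq1$. Since $1\leq A\leq n^3$, every data set satisfies
\begin{equation}\label{eq:cover}
\mathcal N(\varepsilon)\leq C\ell\,\varepsilon^{-2},\qquad 0<\varepsilon\leq1.
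\end{equation}

\subsection{An upper bound for $M_n$}
From now on $K=K_n$ denotes a sequence with $K\to\infty$ and $K\leq\ell$. We say that $F$ satisfies the \textit{covering condition with $K$} if, under $H_0$ and with probability tending to one,
\[\mathcal N(\varepsilon)\leq CK\varepsilon^{-3}\qquad\mbox{for all }\varepsilon\in[\ell^{-1/2},1].\]

\begin{lem}\label{lem:upper}
If $F$ satisfies the covering condition with $K$, then $M_n\leq\sqrt{2\log K}+o_p(1)$ under $H_0$.
\end{lem}
\pf Condition on order statistics for which the covering bound holds, and label them in increasing order. Their arrangement in time is uniformly random. We can generate it by attaching independent variables $W_i$, uniform on $[-1,1]$, to the order statistics and observing these in the order of the $W_i$. Then
\[S(d)=\sum_{(i,j)\in E_d}\sign(W_j-W_i)=\langle a(d),W\rangle+R(d),\qquad R(d)=\sum_{(i,j)\in E_d}r_{ij},\]
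where $r_{ij}=\sign(W_j-W_i)-(W_j-W_i)$. This is the decomposition of \citet{hoeffding}. With $Z(b)=\sqrt3\langle b,W\rangle$ it gives
\begin{equation}\label{eq:TZ}
|T(d)|\leq|Z(b(d))|+\sqrt{3R(d)^2/A(d)}.
\end{equation}

The $r_{ij}$ are bounded by 1. They have conditional mean zero given either $W_i$ or $W_j$, so they are orthogonal. If we list the pairs by decreasing distance, $R(d)$ is the sum of the first $m(d)$ terms. By the Rademacher-Menshov inequality, the largest squared partial sum of $2^k$ orthogonal variables bounded by 1 has mean at most $(k+1)^22^k$. Grouping the levels according to $2^{k-1}<m(d)\leq2^k$ and using \eqref{eq:A}, we find
\[\E\max_{d:\,m(d)\geq m_0}\frac{R(d)^2}{A(d)}\leq C\sum_{k:\,2^k\geq m_0}(k+1)^22^{-k/2}.\]
This tends to zero for $m_0=\frac13\log K$. The levels with $m(d)<m_0$ do not matter, because there $|T(d)|\leq\sqrt{3m(d)}\leq\sqrt{\log K}$.

It remains to bound $Z$. Since $\sinh(x)/x\leq e^{x^2/6}$, we have $\E e^{Z(b)}\leq e^{\|b\|^2/2}$ for all $b\in\R^n$. Put $\varepsilon_0=1/\log K$, and choose at most $N=CK(\log K)^3$ directions such that every direction is within $2\varepsilon_0$ of one of them. For $\delta>0$, the probability that $|Z|$ exceeds $\sqrt{2\log N}+\delta$ at one of the chosen directions is at most $2e^{-\delta\sqrt{2\log N}}\to0$. Moreover $\sqrt{2\log N}=\sqrt{2\log K}+o(1)$. Finally, Dudley's bound for sub-Gaussian processes \citep[Corollary 2.2.8]{vdvw} states that, for $b$ and $b'$ ranging over the directions,
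\[\E\max_{\|b-b'\|\leq2\varepsilon_0}|Z(b)-Z(b')|\leq C\int_0^{2\varepsilon_0}\sqrt{\log\mathcal N(\varepsilon)}\,d\varepsilon.\]
We use \eqref{eq:cover} for $\varepsilon<\ell^{-1/2}$ and the covering condition for larger $\varepsilon$. The integral is then at most $C\ell^{-1/2}\sqrt{\ell_2}+C\varepsilon_0\sqrt{\log K}$, which tends to zero.\epf

By \eqref{eq:cover}, the covering bound with $K=\ell$ holds for every data set, and the estimates in the proof do not depend on the data. We obtain the right half of \eqref{eq:main}.

\begin{thm}\label{thm:upper}
Under $H_0$, for every $\delta>0$, $\P(M_n>\sqrt{2\ell_2}+\delta)\to0$ uniformly over all $F$.
\end{thm}

\subsection{A lower bound for $M_n$}
In the rest of Section \ref{sec:prop}, $F$ is continuous. The population version of the scores is
\[\psi_d(x)=F(x-d)-\big(1-F(x+d)\big).\]
This function is nondecreasing and bounded by 1, and $\E\psi_d(X_1)=0$. Its variance is
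\[q(d)=\E\psi_d(X_1)^2=\alpha_++\alpha_--2\beta.\]
The function $q$ is continuous, with $q(0)=1/3$ and $q(d)\to0$ as $d\to\infty$. Dividing \eqref{eq:A} by $n^3$ and letting $n\to\infty$ for fixed $d$ gives
\begin{equation}\label{eq:q}
q(d)\geq\tfrac12(\alpha_++\alpha_-)\qquad\mbox{and}\qquad q(d)\geq\tfrac16\gamma^{3/2}.
\end{equation}
We will only need the levels in
\[D_n=\{d\geq0:q(d)\geq n^{-1/4}\}.\]
Since $q(d)\leq\E|\psi_d(X_1)|\leq2\gamma$, all of them have $ESS\geq n^{3/4}$. For $d,d'\in D_n$ define
\[\eta_d=\frac{\psi_d}{\sqrt{q(d)}},\qquad \rho(d,d')=\E\,\eta_d(X_1)\eta_{d'}(X_1),\qquad Y(d)=\sum_{i=1}^nc_i\eta_d(X_i),\]
where $c_i=(2i-n-1)/\sqrt{(n^3-n)/3}$. Note that
\begin{equation}\label{eq:small}
\sum_ic_i^2=1,\qquad |c_i|\leq Cn^{-1/2},\qquad |c_i\eta_d(x)|\leq Cn^{-3/8}.
\end{equation}

\begin{lem}\label{lem:proj}
Under $H_0$, for all $d\in D_n$ and with an absolute constant $C$,
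\[\P\big(|T(d)-Y(d)|>Cn^{-1/16}\big)\leq Cn^{-1/8}.\]
\end{lem}
\pf Put $s^2=(n^3-n)q(d)/3$. Subtracting $\psi_d(X_j)-\psi_d(X_i)$ from the $(i,j)$ term of $S(d)$ leaves bounded orthogonal terms, whose sum is $S(d)-sY(d)$. Hence
\[\E\big(S(d)/s-Y(d)\big)^2\leq Cn^2/s^2\leq Cn^{-3/4}.\]
By \eqref{eq:var}, the estimator $\hat s^2=(A+m)/3$ has mean $s^2+O(n^2)$. Changing one observation changes it by $O(n^2)$, so its variance is $O(n^5)$ by the Efron-Stein inequality. Thus $\E(\hat s^2/s^2-1)^2\leq Cn^{-1/2}$. By Chebyshev's inequality, outside an event of probability $Cn^{-1/8}$ we have
\[|S(d)/s-Y(d)|\leq n^{-1/8},\qquad|\hat s^2/s^2-1|\leq n^{-1/8},\qquad|Y(d)|\leq n^{1/16}.\]
These three bounds give the claim.\epf

We say that $F$ satisfies the \textit{separation condition with $K$} if, for large $n$, there are $d_1,\ldots,d_K\in D_n$ with $\rho(d_j,d_k)\leq\rho_n:=2\ell_2^{-2}$ for all $j\neq k$.

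\begin{lem}\label{lem:lower}
If $F$ satisfies the separation condition with $K$, then under $H_0$ both $\max_kT(d_k)$ and $-\min_kT(d_k)$ are at least $\sqrt{2\log K}-o_p(1)$.
\end{lem}
\pf Reversing time changes the sign of $T$, so it suffices to treat the maximum. By Lemma \ref{lem:proj} and $K\leq\ell$, we may replace the $T(d_k)$ by the vector $Y=(Y(d_k))_{k\leq K}$. Let $G$ be a centred Gaussian vector with the same covariance, and put $t=\sqrt{2\log K}$.

We compare $Y$ and $G$ by Lindeberg's replacement method with a smoothed maximum, as in \citet{chatterjee}. The function $f(y)=\ell^{-1}\log\sum_ke^{\ell y_k}$ is within $\ell_2/\ell$ of $\max_ky_k$. If $g$ is a fixed function with three bounded derivatives, the absolute third partial derivatives of $g(f(y)-t)$ sum to at most $C\ell^2$. Replace the $n$ independent summands of $Y$, one at a time, by Gaussian vectors with the same mean and covariance. Taylor's formula and \eqref{eq:small} give
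\[\big|\E g(f(Y)-t)-\E g(f(G)-t)\big|\leq C\ell^2\,n\,(n^{-9/8}+Kn^{-3/2})\to0.\]
It is therefore enough to prove the bound for $\max_kG_k$. By the inequality of \citet{slepian}, increasing the correlations of standard normal variables makes their maximum stochastically smaller. So $\max_kG_k$ stochastically dominates
\[\sqrt{\rho_n}\,\zeta_0+\sqrt{1-\rho_n}\,\max_{1\leq k\leq K}\zeta_k=t+o_p(1),\]
where the $\zeta_k$ are independent standard normal variables.\epf

\begin{thm}\label{thm:lower}
Every continuous $F$ satisfies the separation condition with some $K\sim\ell_2/\log4$. Consequently, under $H_0$ and for every $\delta>0$,
\[\P\Big(\max_{d\in D_n}T(d)\geq\sqrt{2\ell_3}-\delta\ \mbox{ and }\ \min_{d\in D_n}T(d)\leq-\sqrt{2\ell_3}+\delta\Big)\to1,\]
uniformly over all continuous $F$.
\end{thm}
\pf By \eqref{eq:q} we have $\E|\psi_{d'}(X_1)|\leq2(6q(d'))^{2/3}\leq7q(d')^{2/3}$. Since $|\psi_d|\leq1$, it follows that
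\begin{equation}\label{eq:rho}
\rho(d,d')\leq7\,\frac{q(d')^{1/6}}{q(d)^{1/2}}.
\end{equation}
Let $K$ be the largest integer with $4^K\ell_2\leq\ell/4$. By continuity of $q$ there are levels with $q(d_k)=\ell^{-4^k}$ for $k=1,\ldots,K$, and these lie in $D_n$. For $j<k$ we have $q(d_k)\leq q(d_j)^4$, so
\[\rho(d_j,d_k)\leq7q(d_j)^{1/6}\leq7\ell^{-2/3}\leq\rho_n.\]
Finally $\log K=\ell_3+O(1)$, so $\sqrt{2\log K}=\sqrt{2\ell_3}+o(1)$ and Lemma \ref{lem:lower} applies. None of the estimates depends on $F$.\epf

Inequality \eqref{eq:rho} explains the third logarithm. Whatever the distribution, the statistic becomes nearly uncorrelated with its earlier value once $q$ has fallen well below its own cube. This can be repeated of order $\log\log n$ times within $D_n$.

\subsection{Local alternatives}\label{sec:alt}
Theorem \ref{thm:lower} concerns one particular way of combining the levels. To compare it with all other tests, we use the trends for which $Y(d)$ is the score statistic. For $d\in D_n$ and $0\leq\mu\leq\ell^{1/4}$, let $\P_{d,\mu}$ be the law under which the $X_i$ are independent and $X_i$ has density
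\[1+\mu\,c_i\,\eta_d(x)\]
with respect to $F$. By \eqref{eq:small} this is a density for large $n$. Since $\eta_d$ is nondecreasing with mean zero, the $X_i$ increase stochastically with $i$. The \textit{minimal power} of a test at strength $\mu$ is the infimum over $d\in D_n$ of its power against $\P_{d,\mu}$. Its \textit{size} is its rejection probability for iid data from $F$. Tests are allowed to depend on $F$ and $\mu$.

\begin{thm}\label{thm:power}
Let $F$ be continuous and let $0\leq\mu=\mu_n\leq\ell^{1/4}$.
\begin{enumerate}
\item[(i)] Under $\P_{d,\mu}$, $T(d)-\mu$ converges in distribution to $N(0,1)$, uniformly in $d\in D_n$.
\item[(ii)] Suppose that $M_n\leq t_n+o_p(1)$ under $H_0$ and that $\mu-t_n\to\infty$. Then the test that rejects for $M_n>t_n+1$ has size tending to 0 and minimal power tending to 1.
\item[(iii)] Suppose that $F$ satisfies the separation condition with $K$ and that $\sqrt{2\log K}-\mu\to\infty$. Then the minimal power of any test is at most its size plus $o(1)$.
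\end{enumerate}
\end{thm}
\pf Let $\Lambda_d=\prod_i(1+\mu c_i\eta_d(X_i))$ be the likelihood ratio, and let $\E_0$ denote expectation under $H_0$. Then
\begin{equation}\label{eq:second}
\E_0\Lambda_d\Lambda_{d'}=\prod_i\big(1+\mu^2c_i^2\rho(d,d')\big)\leq e^{\mu^2\rho(d,d')}.
\end{equation}
In particular $\E_0\Lambda_d^2\leq e^{\sqrt\ell}=n^{o(1)}$. By the Cauchy-Schwarz inequality and Lemma \ref{lem:proj}, $T(d)-Y(d)\to0$ in probability under $\P_{d,\mu}$ as well. Under this law $Y(d)$ has mean $\mu$. By \eqref{eq:small} its variance is $1+O(\mu n^{-3/8})$ and its independent summands are uniformly small. The central limit theorem gives (i), and (ii) follows because $M_n\geq T(d)$.

For (iii) we use the standard device of truncating the likelihood ratios in a mixture \citep[compare][]{dumbgen}. Under $\P_{d,\mu}$, the sum $\sum_ic_i^2\eta_d(X_i)^2$ has mean $1+O(\mu n^{-3/8})$ and variance $O(n^{-1/2})$. Also $\sum_i|\mu c_i\eta_d(X_i)|^3\leq C\mu^3n^{-1/8}$. Expanding the logarithm gives, uniformly in $d$,
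\[\log\Lambda_d=\mu Y(d)-\tfrac12\mu^2+o_p(1)=\tfrac12\mu^2+O_p(1+\mu).\]
With $t=\sqrt{2\log K}$ we have $\log K-\frac12\mu^2=\frac12(t-\mu)(t+\mu)$, which is of larger order than $1+\mu$. Hence $\Lambda_d/K\to0$ in probability under $\P_{d,\mu}$, uniformly in $d$.

Fix $\delta>0$ and put
\[\bar\Lambda=\frac1K\sum_k\Lambda_{d_k},\qquad\tilde\Lambda=\frac1K\sum_k\Lambda_{d_k}\mathbbm{1}_{\{\Lambda_{d_k}\leq\delta K\}}.\]
We have just shown that $\E_0(\bar\Lambda-\tilde\Lambda)\to0$, so $\E_0\tilde\Lambda\to1$. The diagonal terms of $\E_0\tilde\Lambda^2$ contribute at most $\delta$. By \eqref{eq:second} the others contribute at most $e^{\mu^2\rho_n}$, which tends to 1 because $\mu^2\leq2\ell_2$. Therefore $\limsup\E_0|\bar\Lambda-1|\leq\sqrt\delta$. As $\delta$ is arbitrary, $\E_0|\bar\Lambda-1|\to0$. This quantity bounds the difference between the size of any test and its average power against the $K$ alternatives.\epf

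If $d$ is known, part (i) gives the one-sided level $\alpha$ test the limiting power $\Phi(\mu-z_\alpha)$ at a fixed strength $\mu$. If $d$ is unknown, Theorem \ref{thm:lower} and part (iii) show that for no continuous $F$ can any test retain this power. Every test is asymptotically trivial as long as $\sqrt{2\ell_3}-\mu\to\infty$.

\section{Three error distributions}\label{sec:ex}

We say that $F$ has \textit{price} $t_n$ if the following hold, with $0\leq\mu\leq\ell^{1/4}$ as before.
\begin{enumerate}
\item[(a)] Under $H_0$, $M_n-t_n\to0$ in probability.
\item[(b)] If $\mu-t_n\to\infty$, the test that rejects for $M_n>t_n+1$ has size tending to 0 and minimal power tending to 1.
\item[(c)] If $t_n-\mu\to\infty$, the minimal power of any test is at most its size plus $o(1)$.
\end{enumerate}
By Lemmas \ref{lem:upper} and \ref{lem:lower} and Theorem \ref{thm:power}, it suffices to verify the covering condition and the separation condition, each with a sequence $K$ satisfying $\sqrt{2\log K}=t_n+o(1)$. The price does not depend on the location or scale of $F$. We begin with the two distributions used in the simulations of \citet{ncj}.

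\subsection{Uniform errors}
\begin{thm}\label{thm:unif}
The uniform distribution has price $\sqrt{2\log\log n}$.
\end{thm}
\pf The covering condition with $K=\ell$ always holds. For the separation condition, take $F$ uniform on $[0,1]$ and $d=1-r$ with $0<r\leq1/2$. On $[0,1]$ we then have $\psi_d(x)=(x-d)_+-(r-x)_+$, so
\[|\psi_d|\leq r,\qquad\E|\psi_d(X_1)|=r^2,\qquad q(d)=\tfrac23r^3.\]
For $r'<r$ this gives $\rho(1-r,1-r')\leq\frac32\sqrt{r'/r}$. Choose $r_k=\ell_2^{-4k}$ for $1\leq k\leq K=\lfloor\ell/(50\ell_3)\rfloor$. The levels $1-r_k$ lie in $D_n$, their correlations are at most $\frac32\ell_2^{-2}$, and $\sqrt{2\log K}=\sqrt{2\ell_2}+o(1)$.\epf

\subsection{Normal errors}
In this and the next subsection we need crude forms of classical bounds on the uniform empirical process. Let $\xi_1,\ldots,\xi_n$ be independent and uniform on $(0,1)$, and put $H(s)=\#\{i:\xi_i\leq s\}$. With probability tending to one, for all $s\in[0,1]$,
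\begin{equation}\label{eq:emp}
|H(s)-ns|\leq\ell\sqrt{ns},\qquad H(s)\leq\ell ns,\qquad ns\leq2H(s)+\ell^2.
\end{equation}
Indeed, $H(s)/(ns)$ is a nonnegative reverse martingale with mean 1, so the second bound fails with probability at most $1/\ell$. By Doob's inequality, the supremum of $(H(s)-ns)^2/(ns)$ over an interval $[s_0,2s_0]$ has mean at most 8. Now $O(\ell)$ such intervals cover $[n^{-2},1]$, and $H(n^{-2})=0$ with probability at least $1-1/n$. Markov's inequality thus gives the first bound, which implies the third. By taking left limits, \eqref{eq:emp} also holds for the counts $\#\{i:\xi_i<s\}$.

\begin{thm}\label{thm:normal}
The normal distribution has price $\sqrt{\log\log n}$.
\end{thm}
\pf Let $F=\Phi$, with density $\phi$.

\textit{Separation.} Let $d,d'\in[\sqrt\ell/4,\sqrt\ell/2]$. Dropping the negative cross terms of $\psi_d\psi_{d'}$ and using symmetry, we get
\[\E\psi_d(X_1)\psi_{d'}(X_1)\leq2\P(X_1-X_2>d,\ X_1-X_3>d')\leq2e^{-(d^2-dd'+d'^2)/3}.\]
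The last step is Chernoff's bound with the nonnegative multipliers $(2d-d')/3$ and $(2d'-d)/3$. By \eqref{eq:q},
\[q(d)\geq\alpha_+\geq\P(X_1>2d/3)\,\P(X_2<-d/3)^2\geq c\,\ell^{-3/2}e^{-d^2/3}.\]
So these levels lie in $D_n$, and $\rho(d,d')\leq C\ell^{3/2}e^{-(d-d')^2/6}$. A grid with spacing $\ell_2$ gives the separation condition with $K$ of order $\sqrt\ell/\ell_2$, for which $\sqrt{2\log K}=\sqrt{\ell_2}+o(1)$.

\textit{Smoothing the scores.} We verify the covering condition with $K=\sqrt\ell$. We may assume that \eqref{eq:emp} holds for both $\xi_i=\Phi(X_i)$ and $\xi_i=\Phi(-X_i)$, and that all $|X_i|\leq2\sqrt\ell$. Only levels $d\leq4\sqrt\ell$ then have untied pairs. The levels with $1\leq A<\ell^{18}$ form $O(\ell_2)$ short sets, so we restrict attention to $A\geq\ell^{18}$.

Put $\bar u_i=n\Phi(X_i-d)$ and $\bar v_i=n\Phi(-X_i-d)$. By \eqref{eq:emp},
\[\|u-\bar u\|^2\leq\ell^2\sum_i\bar u_i=\ell^2n\int\#\{i:X_i>y+d\}\,\phi(y)\,dy\leq\ell^3n^2e^{-d^2/4}.\]
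Every observation above $d/2$ is untied with every observation below $-d/2$. One of these two groups therefore has at most $\sqrt m$ members, and \eqref{eq:emp} yields
\[c\,\ell^{-1/2}\,ne^{-d^2/8}\leq n\Phi(-d/2)\leq2\sqrt m+\ell^2.\]
Together with \eqref{eq:A} this gives $\|u-\bar u\|^2\leq C\ell^4(A^{2/3}+\ell^4)\leq CA/\ell^2$. The same bound holds for $v-\bar v$. Write $\hat u=\bar u/\|\bar u\|$ and $\hat v=\bar v/\|\bar v\|$. Since $\|u\|^2,\|v\|^2\leq2A$, we conclude that
\begin{equation}\label{eq:approx}
\|b(d)-(s_1\hat u(d)-s_2\hat v(d))\|\leq C/\ell\qquad\mbox{for some }s_1,s_2\in[0,2].
\end{equation}

\textit{Length of the smoothed curves.} The function $h=\phi/\Phi$ satisfies $-1<h'<0$. Let $\E_d$, $\Var_d$ and $\Cov_d$ refer to a random point $X$ that equals $X_i$ with probability $\hat u_i(d)^2$. The derivative of $\log\bar u_i$ with respect to $d$ is $-h(X_i-d)$. Differentiation therefore gives
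\[\|\hat u'(d)\|^2=\Var_d\big(h(X-d)\big),\qquad\frac{\partial}{\partial d}\E_dX=2\,\Cov_d\big(X,-h(X-d)\big).\]
As $-h$ is increasing and 1-Lipschitz, the covariance is at least the variance. Since $|\E_dX|\leq2\sqrt\ell$, it follows that the integral of $\|\hat u'\|^2$ over $[0,4\sqrt\ell]$ is at most $2\sqrt\ell$. By the Cauchy-Schwarz inequality, the curve $\hat u$ has length at most $3\sqrt\ell$ on this interval. The same is true of $\hat v$.

For $\varepsilon\in[\ell^{-1/2},1]$ we can thus cut $[0,4\sqrt\ell]$ into $C\sqrt\ell/\varepsilon$ intervals on which $\hat u$ and $\hat v$ each move by at most $\varepsilon/16$. Rounding $s_1$ and $s_2$ in \eqref{eq:approx} to a grid of mesh $\varepsilon/8$ gives $\mathcal N(\varepsilon)\leq C\sqrt\ell\,\varepsilon^{-3}$.\epf

\subsection{A distribution with the smallest possible price}
To attain the bound of Theorem \ref{thm:lower}, the direction must stay nearly fixed while $A(d)$ falls by very large factors. We achieve this with a sequence of rare, narrow and distant clusters. While one cluster is becoming tied with the bulk of the data, its scores shrink almost in proportion to each other. By the time its internal structure matters, the next cluster dominates the variance. The last cluster present in the sample has no successor, so we give every cluster a Pareto shape, which lets its largest observations take over this role.

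Let $p_1=1/2$ and $p_{k+1}=p_k^{11/10}$. Define
\begin{equation}\label{eq:fstar}
f_*(x)=\left\{
\begin{array}{ll}
1&\mbox{if }0<x<1/2,\\[2pt]
p_k^{6/5}\,(x-4^k)^{-2}&\mbox{if }p_k^{1/5}\leq x-4^k<p_k^{1/10}\mbox{ for some }k\geq1,\\[2pt]
0&\mbox{otherwise.}
\end{array}\right.
\end{equation}
We call $(0,1/2)$ the \textit{bulk}, and the $k$-th interval in the second line \textit{cluster $k$}. Cluster $k$ lies in $(4^k,4^k+1)$ and has mass $p_k-p_{k+1}$. So $f_*$ is a probability density. It is bounded by 1 and has moments of all orders.

\begin{thm}\label{thm:star}
The distribution with density $f_*$ has price $\sqrt{2\log\log\log n}$.
\end{thm}
\pf In view of Theorem \ref{thm:lower}, we only need the covering condition with $K=\ell_2$. Call a set of levels \textit{flat} if all its directions are within $1/\ell$ of a single subspace of dimension at most two. For $\varepsilon\in[\ell^{-1/2},1]$, these directions are covered by $C\varepsilon^{-2}$ balls of radius $\varepsilon$. It therefore suffices to split the levels with $m(d)\geq1$ into $O(\ell_2)$ sets, each of them short or flat.

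We generate the data from independent uniform variables $\xi_i$ by
\[X_i=1-\xi_i\ \mbox{ if }\xi_i>1/2,\qquad X_i=4^k+p_k^{6/5}/\xi_i\ \mbox{ if }p_{k+1}<\xi_i\leq p_k.\]
We may assume that \eqref{eq:emp} holds for the $\xi_i$ and for the $1-\xi_i$. The ratio of the two smallest $\xi_i$ is uniform on $(0,1)$, so we may also assume that
\begin{equation}\label{eq:gap}
\xi_{(1)}\leq(1-1/\ell)\,\xi_{(2)}.
\end{equation}
Let $B(s)$ be the number of bulk observations below $s$. Then
\begin{equation}\label{eq:bulk}
|B(s)-ns|\leq\ell\sqrt n\qquad\mbox{for }0\leq s\leq1/2.
\end{equation}
Let $N_k=H(p_k)$ be the number of observations in clusters $k,k+1,\ldots$, and let $\kappa$ be the last occupied cluster. By \eqref{eq:emp},
\begin{equation}\label{eq:Nk}
\frac{np_k}{2\ell^2}\leq N_k\leq\ell np_k\quad\mbox{and}\quad p_k\geq\frac1{\ell n}\quad\mbox{for }k\leq\kappa,\qquad\qquad np_{\kappa+1}\leq\ell^2.
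\end{equation}
In particular $\kappa=O(\ell_2)$. Define the windows $I_k=[4^k-\frac14,4^k+1]$ for $k\leq\kappa$. To the right of $I_\kappa$ there are no untied pairs. We distinguish three kinds of levels.

\textit{Levels outside the windows.} Let $d$ lie to the left of $I_k$ and, if $k\geq2$, to the right of $I_{k-1}$. Each of the $N_k$ largest observations has $u_i\geq B(1/4)\geq n/5$, so $A\geq N_kn^2/50$ by \eqref{eq:A}. If $k\geq2$, the larger member of every untied pair is one of these $N_k$ observations, so $A\leq N_kn^2+nN_k^2\leq2N_kn^2$. If $k=1$, then $A\leq n^3\leq3N_1n^2$. Each of these $\kappa$ ranges thus consists of a bounded number of short sets.

\textit{Levels in $I_k$ with $k<\kappa$.} Throughout $I_k$, an observation in a cluster $j>k$ is untied with all observations in lower clusters and in the bulk, because these distances exceed $3\cdot4^k-1$. The only other untied pairs join cluster $k$ to the bulk. Hence
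\[a(d)=a^*+\tilde u(d)-\tilde v(d),\]
where $a^*$ does not depend on $d\in I_k$. The vector $\tilde u$ is supported on cluster $k$, with entries $B(X_i-d)$. The vector $\tilde v$ is supported on the bulk, with entries in $[0,N_k]$.

By \eqref{eq:bulk}, the entries of $\tilde u$ on cluster $k$ differ from each other by at most $np_k^{1/10}+2\ell\sqrt n$. Let $\Delta$ be the distance from $a(d)$ to the span of $a^*$ and the indicator vector of cluster $k$. Using \eqref{eq:Nk}, we get
\[\Delta^2\leq N_k\big(np_k^{1/10}+2\ell\sqrt n\big)^2+nN_k^2\leq C\ell^3\big(n^3p_k^{6/5}+n^2p_k\big).\]
On the other hand, the higher clusters ensure that
\begin{equation}\label{eq:hide}
A(d)\geq\frac{N_{k+1}n^2}{50}\geq\frac{n^3p_k^{11/10}}{100\,\ell^2}.
\end{equation}
Since $p_k\geq1/(\ell n)$, we obtain $\Delta^2/A(d)\leq C\ell^5(p_k^{1/10}+n^{-1/2})$. So $I_k$ is flat if $p_k\leq\ell^{-80}$. On the windows with $p_k>\ell^{-80}$, inequality \eqref{eq:hide} gives $n^3\ell^{-90}/100\leq A\leq n^3$. Together these windows form $O(\ell_2)$ short sets.

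\textit{Levels in $I_\kappa$.} Write $p=p_\kappa$, $N=N_\kappa$ and $\theta=np^{6/5}$. From \eqref{eq:Nk} we have $p\to0$ and
\[N\leq\ell np\leq\ell^3p^{-1/10}\leq n^{1/10+o(1)},\qquad\theta\geq n^{-1/5-o(1)}.\]
The observations in the last cluster are $4^\kappa+y_j$ for $j\leq N$, where $y_j=p^{6/5}/\xi_{(j)}\leq p^{1/10}\leq1/4$. If $N=1$, put $y_2=0$. By \eqref{eq:emp} we have $\xi_{(j)}\geq j/(\ell n)$ and $\xi_{(1)}\leq\ell^2/n$. With \eqref{eq:gap} this gives
\begin{equation}\label{eq:y}
y_j\leq\ell\theta/j,\qquad y_1-y_2\geq y_1/\ell\geq\theta/\ell^3.
\end{equation}
Put $r=d-4^\kappa\in[-\frac14,1]$. Let $z(r)$ be the vector with entries $n(y_j-r)_+$ on the last cluster and zero elsewhere. All untied pairs now join the last cluster to the bulk, so \eqref{eq:bulk} gives
\[\|a(d)-z(r)\|\leq\ell\sqrt{nN}+\sqrt n\,N\leq n^{3/5+o(1)}.\]
For $r\leq y_2$ we have $\|z(r)\|\geq n\theta/\ell^3\geq n^{4/5-o(1)}$ by \eqref{eq:y}. In this range $z(r)$ therefore approximates $a(d)$ with relative error at most $n^{-1/5+o(1)}$.

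If $r\leq0$, then $z(r)$ lies in the span of $z(0)$ and the indicator vector of the last cluster, so these levels form a flat set. If $0<r\leq y_2$, then $n\theta/\ell^3\leq\|z(r)\|\leq2\ell n\theta$ by \eqref{eq:y}, so these levels form $O(\ell_2)$ short sets.

Finally, if $r>y_2$, every untied pair contains the sample maximum. Then $a(d)$ has one entry $m$, at the maximum, and its other nonzero entries are $m$ copies of $-1$. So $A=m^2+m$, and $b(d)$ is within $m^{-1/2}$ of a fixed coordinate axis. The levels with $m\geq\ell^2$ form a flat set, and the remaining ones form $O(\ell_2)$ short sets.

In total we have used $O(\ell_2)$ short or flat sets, as required.\epf

\section{Discussion}\label{sec:disc}

We have found the smallest and the largest asymptotic cost, over continuous distributions, of leaving the level of relevant difference unspecified. The cost is always unbounded, and the rule $ESS\geq10$ does not remove it. This supports the advice of \citet{ncj} to fix $d$ in advance. Continuity cannot simply be dropped from the lower bound: if $F$ has finite support, there are boundedly many distinct statistics $T(d)$, and $M_n$ is bounded in probability.

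The cost is also small. There can be of order $n^2$ distinct statistics $T(d)$, yet by Theorem \ref{thm:upper} their maximum is asymptotically no larger than that of $\log n$ independent standard normal variables. No correction at all is needed for a level computed from the order statistics alone, since the permutation test for such a level remains exact.

The sequences $t_n$ should not be used as critical values in samples of practical size. For instance, $\sqrt{2\log\log\log n}$ reaches $1.96$ only near $n=10^{400}$, and we have not carried out simulations. Since the null behaviour of $M_n$ depends on $F$ already in its leading term, the natural calibration is by permuting the time points, which is exact for every $n$ and $F$.

Our lower bounds on power concern the trends of Section \ref{sec:alt}. We do not claim them for the shift alternatives $X_i=\lambda in^{-3/2}+Z_i$ studied by \citet{ncj}, where the marginal distribution itself carries information about a good level. If the errors have finite Fisher information, however, those alternatives are contiguous to $H_0$ \citep{hajek}. Theorem \ref{thm:lower} then implies that, with probability tending to one, some level gives a significant trend in the wrong direction.

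We have not determined the limiting distribution of $M_n$ after centring and rescaling. It would also be of interest to know the smallest possible price among log-concave distributions, since the density \eqref{eq:fstar} is far from unimodal.

\end{document}
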